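\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm,mathrsfs}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\begin{document}
\title{\bf A Short Proof of Sensor Dynamics Compensation\\ for Regular Linear Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper is concerned with the observer of Feng, Wu and Guo for a cascade of two regular linear systems. Its gains are built from a given bounded solution of a Sylvester equation and two exponentially detecting output injections, the second of which must also form a regular system with the plant output. Under the original hypotheses, we give a short proof that the observer is well-posed and converges exponentially. The Sylvester solution is shown to carry plant trajectories to sensor trajectories. Adding two equations then reduces the error system to the two feedback loops that are assumed to be stable. No domain of an operator matrix has to be determined, and no generation theorem for coupled systems is used. The proof also gives an explicit decay estimate.
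\end{abstract}

\section{Introduction}

A plant is often measured through a device that has a state of its own, such as a delay line or a heat conductor. An observer must then reconstruct both states from the reading of the device. This leads to the cascade system
\begin{equation}\label{plant}
\left\{\begin{array}{l}
\dot x_1(t)=A_1x_1(t)+B_1C_2x_2(t),\\[1mm]
\dot x_2(t)=A_2x_2(t)+B_2u(t),\\[1mm]
y(t)=C_1x_1(t),
\end{array}\right.
\end{equation}
with sensor state $x_1$, plant state $x_2$, control $u$ and measurement $y$.

Particular sensors have been treated by backstepping, as in \cite{KS}. A different tool is the Sylvester equation, whose use for observers goes back to Luenberger \cite{Lu}. Paunonen \cite{Pa} used it to triangularize closed loops in the regulation of regular systems, and Natarajan \cite{Na} used it to compensate actuator and sensor dynamics for finite-dimensional plants. More recently, Davron, Lissy and Marx \cite{DLM} applied it to the strong stabilization of cascades with unbounded coupling.

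The main theorem of Feng, Wu and Guo \cite[Theorem 6.1]{FWG} provides an observer for \eqref{plant} when both subsystems may be infinite-dimensional and the gains may be unbounded. We know of no other proof at this level of generality. Theirs has four stages. The cascade is realized as one regular system \cite[Section 4]{FWG}. The Sylvester solution and its equation are extended to larger spaces \cite[Lemma 6.1]{FWG}. Two unbounded operator matrices are shown to be similar, by checking both inclusions between their domains. Finally, a generation and stability result for triangular operator matrices is imported from \cite[Lemmas 3.2 and 3.3]{FWG1}.

Our purpose is to prove the same theorem from a single lemma about trajectories. The observer, its gains and the change of variable are those of \cite{FWG}. The saving comes from changing variables in the solutions rather than in the generator: solutions can be added, so the questions about domains and generation do not arise. The use of the Laplace transform to justify such a change of variable is taken from \cite[proof of Theorem 3.4]{Na}, which concerns stabilization of a finite-dimensional plant. From systems theory we quote only Weiss's representation and feedback theorems for a single regular system, on which \cite{FWG} relies as well.

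Section \ref{motivation} explains the argument for matrices, and Section \ref{prelim} states the two quoted results. The lemma and the theorem are proved in Section \ref{main}, and Section \ref{concl} concludes. The Appendix, which the proof does not use, checks that our solutions are the semigroup solutions of \cite{FWG}.

All state, input and output spaces are Hilbert spaces. We write $\mathcal L(X,Y)$ for the bounded operators from $X$ to $Y$, and $D(A)$ and $\rho(A)$ for the domain and resolvent set of $A$. Functions of time are defined on $[0,\infty)$, and $f^\sharp(s)=\int_0^\infty e^{-st}f(t)\,dt$ is the Laplace transform.

\section{Motivation}\label{motivation}

The observer of \cite{FWG} is
\begin{equation}\label{obs}
\left\{\begin{array}{l}
\dot{\hat x}_1(t)=A_1\hat x_1(t)+B_1C_2\hat x_2(t)-F_1[y(t)-C_1\hat x_1(t)],\\[1mm]
\dot{\hat x}_2(t)=A_2\hat x_2(t)+F_2[y(t)-C_1\hat x_1(t)]+B_2u(t),
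\end{array}\right.
\end{equation}
where $F_1=F_0+SF_2$ and $(A_1+F_0C_1)S-SA_2=B_1C_2$. Suppose for the moment that all the operators are matrices. As in \cite{Lu}, the Sylvester equation gives
\begin{equation}\label{idea}
\dot w=A_2w+F_2v\quad\Longrightarrow\quad
\frac{d}{dt}Sw=(A_1+F_0C_1)Sw-B_1C_2w+SF_2v .
\end{equation}
Let $\varepsilon_j=x_j-\hat x_j$, take $w=\varepsilon_2$ and $v=-C_1\varepsilon_1$, and add the equation for $\varepsilon_1$. With $z=\varepsilon_1+S\varepsilon_2$, the result is
\[
\dot z=(A_1+F_0C_1)z,\qquad \dot\varepsilon_2=(A_2+F_2C_1S)\varepsilon_2-F_2C_1z .
\]
These equations can be solved in turn, and their solutions decay if $A_1+F_0C_1$ and $A_2+F_2C_1S$ are Hurwitz. The task in infinite dimensions is therefore to justify \eqref{idea}.

\section{Preliminaries on regular linear systems}\label{prelim}

Let $A$ generate a $C_0$-semigroup on $X$, and let $\tilde A\in\mathcal L(X,[D(A^*)]')$ be its usual extension \cite[Section 2.10]{TW}. For $C\in\mathcal L(D(A),Y)$, set
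\[
C_\Lambda x=\lim_{\lambda\to+\infty}C\lambda(\lambda-A)^{-1}x
\]
on the subspace $D(C_\Lambda)$ of those $x\in X$ for which the limit exists. This operator extends $C$. A triple $(A,B,C)$ with $B\in\mathcal L(U,[D(A^*)]')$ is \emph{regular} if $B$ and $C$ are admissible for $e^{At}$ and the transfer function $C_\Lambda(s-\tilde A)^{-1}B\in\mathcal L(U,Y)$ is defined for $s\in\rho(A)$ and bounded on a right half-plane.

\begin{definition}\label{detect}
(\cite{WC}) An operator $L\in\mathcal L(Y,[D(A^*)]')$ \emph{detects $(A,C)$ exponentially} if $(A,L,C)$ is regular, $I$ is an admissible feedback operator for it, and $A+LC_\Lambda$ generates an exponentially stable semigroup. The second condition means that $[I-C_\Lambda(s-\tilde A)^{-1}L]^{-1}$ exists and is bounded on a right half-plane. In the third, $A+LC_\Lambda$ is the part of $\tilde A+LC_\Lambda$ in $X$.
\end{definition}

Solutions are understood in the usual sense for regular systems.

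\begin{definition}\label{solution}
In each system considered here, a generator $A$ is read as $\tilde A$ and an observation operator $C$ as $C_\Lambda$. A \emph{solution} is continuous in the state space, every output $C_\Lambda x(t)$ occurring in the system is defined for almost every $t$ and belongs to $L^2_{\rm loc}$, and each differential equation holds in the corresponding space $[D(A^*)]'$ after integration over $[0,t]$, for every $t\ge0$.
\end{definition}

\begin{proposition}\label{open}
{\rm(\cite{W1}; see also \cite[Section 2]{Na})}
Let $(A,B,C)$ be regular. Then $C_\Lambda(\lambda-\tilde A)^{-1}B\to0$ strongly as $\lambda\to+\infty$. For each $x(0)\in X$ and $v\in L^2_{\rm loc}([0,\infty);U)$, the equation $\dot x=\tilde Ax+Bv$ has the unique solution
\[
x(t)=e^{At}x(0)+\int_0^te^{\tilde A(t-r)}Bv(r)\,dr,
\]
and $C_\Lambda x$ is defined almost everywhere and belongs to $L^2_{\rm loc}$. If $v\in L^2([0,\infty);U)$ and $s>0$ exceeds the growth bound of $e^{At}$, then
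\begin{equation}\label{laplace}
x^\sharp(s)=(s-\tilde A)^{-1}[x(0)+Bv^\sharp(s)],\qquad
(C_\Lambda x)^\sharp(s)=C_\Lambda x^\sharp(s),
\end{equation}
and these Laplace integrals converge absolutely.
\end{proposition}

\begin{proposition}\label{closed}
{\rm(\cite[Sections 6 and 7]{W2})}
Let $L$ detect $(A,C)$ exponentially. For each $x(0)\in X$ and $v\in L^2_{\rm loc}([0,\infty);Y)$, the equation $\dot x=\tilde Ax+L[C_\Lambda x+v]$ has a unique solution. It equals $e^{(A+LC_\Lambda)t}x(0)$ when $v=0$. For every $\tau>0$ there is a constant $c_\tau$, independent of $x(0)$ and $v$, such that
\begin{equation}\label{wp}
\sup_{0\le t\le\tau}\|x(t)\|+\|C_\Lambda x\|_{L^2(0,\tau)}
\le c_\tau\big(\|x(0)\|+\|v\|_{L^2(0,\tau)}\big).
\end{equation}
\end{proposition}

In the notation of \cite{W2}, this equation amounts to $(I-\mathbb F)C_\Lambda x=\Psi x(0)+\mathbb Fv$, where $\Psi$ and $\mathbb F$ are the output and input-output maps of $(A,L,C)$. Admissibility of the feedback makes $I-\mathbb F$ boundedly invertible on each $L^2([0,\tau];Y)$.

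\section{Luenberger-like observer for the cascade system}\label{main}

The following are the hypotheses of \cite[Theorem 6.1]{FWG}.

\begin{assumption}\label{ass}
For $j=1,2$, the triple $(A_j,B_j,C_j)$ is regular, with state, input and output spaces $X_j$, $U_j$ and $Y_j$, and $U_1=Y_2$. In addition:
\begin{itemize}
\item $F_0\in\mathcal L(Y_1,[D(A_1^*)]')$ detects $(A_1,C_1)$ exponentially;
\item $S\in\mathcal L(X_2,X_1)$ satisfies
\begin{equation}\label{syl}
(\tilde A_1+F_0C_{1\Lambda})Sq-SA_2q=B_1C_2q,\qquad q\in D(A_2);
\end{equation}
\item $F_2\in\mathcal L(Y_1,[D(A_2^*)]')$ detects $(A_2,K)$ exponentially, where $K=C_{1\Lambda}S|_{D(A_2)}$, and $(A_2,F_2,C_2)$ is regular;
\item $F_1=F_0+SF_2$, with $SF_2$ defined by \eqref{gain} below.
\end{itemize}
\end{assumption}

By Definition \ref{detect}, the triples $(A_1,F_0,C_1)$ and $(A_2,F_2,K)$ are regular. Write $R_j(\lambda)=(\lambda-\tilde A_j)^{-1}$, let $K_\Lambda$ be the $\Lambda$-extension of $K$ with respect to $A_2$, and put
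\[
M_\lambda=(\lambda-\tilde A_1)S-F_0K_\Lambda+B_1C_{2\Lambda}
\quad\mbox{on}\quad Z=D(K_\Lambda)\cap D(C_{2\Lambda}).
\]
Equation \eqref{syl} says that $M_\lambda=S(\lambda-A_2)$ on $D(A_2)$, that is,
\begin{equation}\label{key}
Sq=M_\lambda R_2(\lambda)q,\qquad q\in X_2,\ \lambda\in\rho(A_2).
\end{equation}
Since $F_2$ need not take values in $X_2$, the product $SF_2$ is defined by the same expression, for a fixed $\beta\in\rho(A_2)$:
\begin{equation}\label{gain}
SF_2:=M_\beta R_2(\beta)F_2 .
\end{equation}
It belongs to $\mathcal L(Y_1,[D(A_1^*)]')$ because $(A_2,F_2,K)$ and $(A_2,F_2,C_2)$ are regular. This is the definition \cite[(6.8)]{FWG}, where $C_{1\Lambda}S$ is written for $K_\Lambda$. Part (i) of the next lemma shows that the two readings agree.

\begin{lemma}\label{lem}
Under Assumption \ref{ass}:

(i) If $q\in Z$, then $Sq\in D(C_{1\Lambda})$ and $C_{1\Lambda}Sq=K_\Lambda q$.

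(ii) If $w$ solves $\dot w=\tilde A_2w+F_2v$ with $v\in L^2_{\rm loc}([0,\infty);Y_1)$, then $C_{2\Lambda}w$ and $C_{1\Lambda}Sw=K_\Lambda w$ are defined almost everywhere and belong to $L^2_{\rm loc}$, and
\begin{equation}\label{transport}
\frac{d}{dt}Sw=(\tilde A_1+F_0C_{1\Lambda})Sw-B_1C_{2\Lambda}w+(SF_2)v
\end{equation}
in the sense of Definition \ref{solution}.
\end{lemma}

\begin{proof}
(i) For large $\lambda$, let $q_\lambda=\lambda R_2(\lambda)q\in D(A_2)$. By \eqref{key}, $\lambda Sq=M_\lambda q_\lambda$. Applying $C_{1\Lambda}R_1(\lambda)$ gives
\[
C_1\lambda R_1(\lambda)Sq
=Kq_\lambda-[C_{1\Lambda}R_1(\lambda)F_0]\,Kq_\lambda+[C_{1\Lambda}R_1(\lambda)B_1]\,C_2q_\lambda .
\]
As $\lambda\to+\infty$, we have $Kq_\lambda\to K_\Lambda q$ and $C_2q_\lambda\to C_{2\Lambda}q$. The two transfer functions in brackets stay bounded and tend strongly to zero. Hence the left side tends to $K_\Lambda q$.

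(ii) The assertion about the outputs follows from (i) and Proposition \ref{open}, applied to $(A_2,F_2,K)$ and $(A_2,F_2,C_2)$. The right side of \eqref{transport} is thus
\[
f=\beta Sw-M_\beta w+(SF_2)v .
\]
To prove \eqref{transport} on an interval $[0,\tau]$, we may set $v=0$ after time $\tau$. Then \eqref{laplace} holds for all large $s$. Its first formula can be written as
\[
w^\sharp=R_2(\beta)\big[(\beta-s)w^\sharp+w(0)\big]+R_2(\beta)F_2v^\sharp .
\]
By \eqref{key} and \eqref{gain}, $M_\beta w^\sharp=(\beta-s)Sw^\sharp+Sw(0)+(SF_2)v^\sharp$. The second formula of \eqref{laplace} gives $(M_\beta w)^\sharp=M_\beta w^\sharp$, and so $f^\sharp=sSw^\sharp-Sw(0)$. Uniqueness of the Laplace transform yields $Sw(t)-Sw(0)=\int_0^tf(r)\,dr$.
\end{proof}

Let $T_1(t)=e^{(A_1+F_0C_{1\Lambda})t}$ and $T_2(t)=e^{(A_2+F_2K_\Lambda)t}$. Both are exponentially stable, so we may fix $m,\alpha>0$ with
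\begin{equation}\label{rates}
\|T_j(t)\|\le me^{-\alpha t},\qquad t\ge0,\ j=1,2 .
\end{equation}

\begin{theorem}\label{thm}
Let Assumption \ref{ass} hold. For all initial states $x(0),\hat x(0)\in X_1\times X_2$ and all $u\in L^2_{\rm loc}([0,\infty);U_2)$, system \eqref{plant} and observer \eqref{obs} have unique solutions $x=(x_1,x_2)^\top$ and $\hat x=(\hat x_1,\hat x_2)^\top$ in $C([0,\infty);X_1\times X_2)$. With $\alpha$ as in \eqref{rates},
\begin{equation}\label{decay}
\|x(t)-\hat x(t)\|\le c(1+t)e^{-\alpha t}\|x(0)-\hat x(0)\|,\qquad t\ge0,
\end{equation}
where $c$ is independent of $t$, $u$ and the initial states. In particular, $e^{\omega t}\|x(t)-\hat x(t)\|\to0$ as $t\to\infty$ for every $\omega\in(0,\alpha)$.
\end{theorem}

\begin{proof}
Apply Proposition \ref{open} to $(A_2,B_2,C_2)$ with input $u$, and then to $(A_1,B_1,C_1)$ with input $C_{2\Lambda}x_2$. This gives the unique solution $x$ of \eqref{plant}, with $y\in L^2_{\rm loc}$. By linearity, $\hat x$ solves \eqref{obs} if and only if $\varepsilon=x-\hat x$ solves
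\begin{equation}\label{err}
\left\{\begin{array}{l}
\dot\varepsilon_1=(\tilde A_1+F_0C_{1\Lambda})\varepsilon_1+B_1C_{2\Lambda}\varepsilon_2+(SF_2)C_{1\Lambda}\varepsilon_1,\\[1mm]
\dot\varepsilon_2=\tilde A_2\varepsilon_2-F_2C_{1\Lambda}\varepsilon_1 .
\end{array}\right.
\end{equation}
We claim that, with $z=\varepsilon_1+S\varepsilon_2$, this system is equivalent to
\begin{equation}\label{loops}
\left\{\begin{array}{l}
\dot z=(\tilde A_1+F_0C_{1\Lambda})z,\\[1mm]
\dot\varepsilon_2=\tilde A_2\varepsilon_2+F_2[K_\Lambda\varepsilon_2-C_{1\Lambda}z].
\end{array}\right.
\end{equation}
Indeed, if either system holds, its second equation shows that Lemma \ref{lem}(ii) applies to $w=\varepsilon_2$. Hence all the outputs occurring in the two systems belong to $L^2_{\rm loc}$, and
\begin{equation}\label{outputs}
C_{1\Lambda}z=C_{1\Lambda}\varepsilon_1+K_\Lambda\varepsilon_2\quad\mbox{almost everywhere}.
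\end{equation}
The two second equations therefore coincide, with $v=-C_{1\Lambda}\varepsilon_1$. The two first equations differ exactly by \eqref{transport}. This proves the claim.

Now apply Proposition \ref{closed} to the first line of \eqref{loops}, and then to the second line with input $-C_{1\Lambda}z$. Every initial state has a unique solution, so the same is true of the observer. The solution has the form
\[
\begin{pmatrix}z(t)\\ \varepsilon_2(t)\end{pmatrix}
=T(t)\begin{pmatrix}z(0)\\ \varepsilon_2(0)\end{pmatrix},\qquad
T(t)=\begin{pmatrix}T_1(t)&0\\ Q(t)&T_2(t)\end{pmatrix}.
\]
By \eqref{wp}, $\|T(t)\|$ is bounded on bounded intervals. By uniqueness, $T(t+r)=T(t)T(r)$. Thus $T(n)=T(1)^n$ for integers $n\ge1$, and \eqref{rates} gives
\[
\|Q(n)\|=\Big\|\sum_{k=0}^{n-1}T_2(n-1-k)\,Q(1)\,T_1(k)\Big\|
\le m^2\|Q(1)\|\,n\,e^{-\alpha(n-1)} .
\]
Writing $T(t)=T(t-n)T(n)$ with $n=\lfloor t\rfloor$, we get $\|T(t)\|\le c'(1+t)e^{-\alpha t}$ for a constant $c'$. The map $(\varepsilon_1,\varepsilon_2)\mapsto(z,\varepsilon_2)$ and its inverse are bounded, so \eqref{decay} follows.
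\end{proof}

\begin{remark}
The factor $1+t$ in \eqref{decay} cannot be omitted. In the scalar case $A_1=S=-1$, $A_2=F_0=0$, $B_j=C_j=F_2=1$, we have $T_1(t)=T_2(t)=e^{-t}$ and $Q(t)=-te^{-t}$.
\end{remark}

\begin{remark}
Suppose that the measurement is $y=C_{1\Lambda}x_1+d$ with $d\in L^2_{\rm loc}([0,\infty);Y_1)$. The same argument leads to \eqref{loops} with $C_{1\Lambda}z+d$ in place of $C_{1\Lambda}z$ in both lines. By Proposition \ref{closed}, the observer still has a unique solution, which depends continuously on $d$ on bounded time intervals.
\end{remark}

\section{Conclusions}\label{concl}

The observer theorem of \cite{FWG} has been obtained under its original hypotheses from the trajectory identity \eqref{transport}. That identity turns the error system into the two feedback loops supplied by the detectability assumptions. Solving them in succession gives well-posedness, and the powers of one bounded triangular matrix give the decay. As in the original theorem, the Sylvester solution and the two output injections are taken as given.

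\appendix
\section{Appendix: the generator of the error system}

In \cite{FWG}, the observer state is constructed as $x(t)-e^{\mathscr At}\varepsilon(0)$, where
\[
\mathscr A=\begin{pmatrix}\tilde A_1+F_1C_{1\Lambda}&B_1C_{2\Lambda}\\ -F_2C_{1\Lambda}&\tilde A_2\end{pmatrix}
\]
is defined on those $h\in D(C_{1\Lambda})\times D(C_{2\Lambda})$ whose image lies in $X_1\times X_2$. The next lemma shows that Theorem \ref{thm} also holds with this notion of solution.

\begin{lemma}
Under Assumption \ref{ass}, the operator $\mathscr A$ generates the solution semigroup of \eqref{err}.
\end{lemma}

\begin{proof}
By Theorem \ref{thm}, the solutions of \eqref{err} define an exponentially stable $C_0$-semigroup. Let $\mathscr G$ be its generator, and fix $s>0$ larger than the growth bounds of $e^{A_1t}$ and $e^{A_2t}$.

Let $\varepsilon$ be the solution with $\varepsilon(0)=h\in X_1\times X_2$. Estimate \eqref{wp} on each interval $[n,n+1]$, together with \eqref{decay}, shows that $C_{1\Lambda}z$ and $K_\Lambda\varepsilon_2$ are square integrable on $[0,\infty)$. Hence \eqref{laplace} applies to both lines of \eqref{loops}. With \eqref{outputs} and Lemma \ref{lem}(i), it gives $(C_{j\Lambda}\varepsilon_j)^\sharp(s)=C_{j\Lambda}\varepsilon_j^\sharp(s)$ for $j=1,2$. Transforming \eqref{err}, we find that $\varepsilon^\sharp(s)=(s-\mathscr G)^{-1}h$ lies in $D(\mathscr A)$ and that $(s-\mathscr A)\varepsilon^\sharp(s)=h$. So $s-\mathscr A$ extends the surjective operator $s-\mathscr G$.

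If $\mathscr Ag=sg$, then $e^{st}g$ solves \eqref{err}, and \eqref{decay} forces $g=0$. Thus $s-\mathscr A$ is injective, and $\mathscr A=\mathscr G$.
\end{proof}

\end{document}
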